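# The Exact Price of Anytime Meritocracy in Bi-Level Fair Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-Level Fairness protects every group of arms in every round, but it protects an individual arm only in the limit. We ask what it costs to give each arm, round by round, the share of its group's quota that its recorded rewards have earned. A pull changes the record, so serving an arm can increase what it is owed. The learner must therefore hold reserves, and reserves cost regret.

We show that the optimal group regret is $C^*\log T$ to leading order, where $C^*$ is the value of an explicit semi-infinite linear program built from ruin exponents. The lower bound holds even if the reward distributions are known. Our algorithm, RF-Reserve, attains it without that knowledge, satisfies Bi-Level Fairness, and has $O(\sqrt T)$ total reward regret. If $C^*>0$ and the guarantee must hold with certainty after a fixed round, the regret becomes linear. The guarantee has bounded cost on all instances exactly when the merit function makes a group's value monotone in the means of its arms.

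## 1 Introduction

In a stochastic multi-armed bandit, a learner repeatedly chooses among arms with unknown reward distributions. When the arms are workers or borrowers, a pull is an opportunity, and the distribution of pulls matters along with the total reward.

Pokhriyal et al. [1] proposed *Bi-Level Fairness* for arms that belong to groups. Each group $g$ must receive at least $\lfloor\beta_gt\rfloor$ of the first $t$ pulls, for every $t$. Within a group, the selection probabilities must converge to shares proportional to merit. These two promises are quite different. A group can check its guarantee against the log on any day. An individual is promised only a limit, stated in terms of means that nobody observes.

This paper asks for the individual counterpart of the group guarantee. Let $\hat\pi_{i,t}$ be the share of arm $i$ in its group's merit, computed from the empirical means. We require that arm $i$ has received at least $\lfloor\beta_gt\,\hat\pi_{i,t}\rfloor$ pulls, and we call this *Record Fairness*. A crowd worker, for example, could verify it from the published ratings and task counts.

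It may seem enough to serve whoever is behind. Suppose, however, that merit equals mean reward and that an arm in a large group has success rate $1/4$. One more success raises its entitlement by about three pulls, so the pull leaves it two further behind. A streak of successes makes the debt grow as it is being paid. The learner has to pay in advance, and advance payments to a suboptimal group are regret.

Two difficulties arise in finding the cheapest protection. First, the reserves interact: rounds spent on one arm drain the reserves of all others, including those in other groups. Second, the required reserves depend on the unknown reward distributions, and the learner must maintain them while its pulls converge to a meritocratic lottery.

### Contributions

1. We introduce Record Fairness and prove that every record-fair policy pays $C^*\log T$ in group regret (Theorem 6).
2. We give an algorithm that attains $C^*$ for any number of groups and any reward distributions on $[0,1]$ (Theorems 4 and 7).
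3. We characterize the merit functions for which the guarantee always has bounded cost (Theorem 8).
4. We compute $C^*$ in closed form for two groups. We also show that two groups, each costless to protect alone, can be costly to protect together (Section 6).

## 2 Related Work

Patil et al. [2] give anytime guarantees for *fixed* quotas and show that the regret against the best fair policy is bounded. Wang et al. [3] introduce merit-proportional exposure in bandits. The algorithm BF-UCB of [1] combines these ideas and has regret of order $\sqrt T$. None of these works bounds, in every round, an arm's shortfall from a quota that depends on its rewards.

The closest results concern response-adaptive clinical trials. For two arms, Hu, Zhang and He [4] keep the allocation within $o_P(\sqrt t)$ of a plug-in target, and within $O(\sqrt{t\log\log t})$ almost surely. Yagouti et al. [5] extend that design to more arms. Covering the almost-sure bound of [4] with a reserve would cost order $\sqrt{T\log\log T}$. We obtain the logarithmic order and its exact constant. Apportionment theory studies quota guarantees when the entitlements do not respond to the allocation [6, 7].

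Several of our tools come from elsewhere. Exponential martingales and Lundberg exponents are classical in ruin theory [8]. Large-deviation optimal scheduling by weighted priorities and Lyapunov drift is developed in [9, 10, 11]. In particular, Banerjee et al. [11] optimize the resting point of a scaled priority rule, as we do. Those works concern queueing models, whereas our noise is created by re-estimating the quota. We also use the quota method of [6], Hajek's drift argument [12] and Efron's biased coin [13]. Our program resembles that of Graves and Lai [14], but its constraints express solvency rather than identifiability.

## 3 Model and Preliminaries

There are $n$ arms, partitioned into $m\ge2$ groups, and $g(i)$ is the group of arm $i$. Arm $i$ has i.i.d. rewards in $[0,1]$ with mean $\mu_i$. The quotas satisfy $\beta_g>0$ and $\sigma:=1-\sum_g\beta_g>0$.

The merit function $f:[0,1]\to[\gamma_1,\gamma_2]$ has $\gamma_1>0$. We assume that $f'$ is Lipschitz, which is one derivative more than in [1]. Put
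$$\pi_i=\frac{f(\mu_i)}{\sum_{j\in g(i)}f(\mu_j)},\qquad q_i=\beta_{g(i)}\pi_i,\qquad R_g=\sum_{i\in g}\pi_i\mu_i .$$
We assume that a unique group $g^*$ maximizes $R_g$. Let $S$ be the set of arms outside $g^*$, and let $\Delta_g=R_{g^*}-R_g$ and $\Delta_i=\Delta_{g(i)}$.

After $t$ rounds, the history is $\mathcal F_t$ and the pull counts are $N_{i,t}$ and $N_{g,t}$. A hat denotes the plug-in version of a quantity, computed from the empirical reward distributions. An unpulled arm is treated as having reward $0$. The norm $\|\cdot\|$ is the $\ell_1$ norm. Constants $c,C>0$ may depend on the instance.

### 3.1 Bi-Level Fairness

Let $\pi_g^t$ be the law of the arm pulled in round $t$, given the history and that group $g$ is selected. The *fairness regret* $\mathrm{FR}_{g,T}$ is the sum of $\|\pi_g^t-(\pi_i)_{i\in g}\|$ over the rounds $t\le T$ that select $g$.

**Definition 1** ([1])**.** A policy satisfies *Group Exposure Fairness* (GEF) if $N_{g,t}\ge\lfloor\beta_gt\rfloor$ for all $g$ and $t$. It satisfies *Bi-Level Fairness* if, in addition, $\mathrm{FR}_{g,T}/N_{g,T}\to0$ almost surely for every $g$.

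We require GEF on every sample path. The decomposition theorem of [1] writes the reward regret as
$$\mathfrak R_T=\mathbb E\,\mathcal G_T+\sum_i\mu_i\,\mathbb E[\pi_iN_{g(i),T}-N_{i,T}],\qquad \mathcal G_T=\sum_g\Delta_g\big(N_{g,T}-\lfloor\beta_gT\rfloor\big).\tag{1}$$
The second term can have either sign. We measure the price of fairness by the *group regret* $\mathcal G_T$, which is nonnegative under GEF.

### 3.2 Record Fairness

The *reserve* of arm $i$ is $B_{i,t}=N_{i,t}-t\hat q_{i,t}$. Round $t$ is a *violation* if $N_{i,t}<\lfloor t\hat q_{i,t}\rfloor$ for some $i$, that is, if some $B_{i,t}\le-1$.

**Definition 2.** A policy satisfying GEF is *record-fair* if almost surely it has finitely many violations. It is *surely record-fair* if there is a deterministic round after which, almost surely, it has none.

Record Fairness implies that for each $\delta>0$, with probability at least $1-\delta$, all quotas are met in all rounds up to a constant tolerance, as in [2].

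Write $B_t=(B_{i,t})_{i\in S}$. Since $\sum_{i\in g}B_{i,t}=N_{g,t}-\beta_gt$,
$$0\le\mathcal G_t-\langle\Delta,B_t\rangle\le m.\tag{2}$$

### 3.3 The Reserve Program

For a reward $Y_i$ of arm $i$, let
$$\xi_i=\frac{f'(\mu_i)}{f(\mu_i)}(Y_i-\mu_i),\qquad \psi_i(x)=\log\mathbb Ee^{x\xi_i}\ge0 .$$
Call time $t$ *$\eta$-typical* if $|\hat\mu_{i,t}-\mu_i|\le\eta$ and $|N_{i,t}/t-q_i|\le\eta$ for all $i\in S$.

**Lemma 1.** Let $t$ be $\eta$-typical with $\eta\le\min_iq_i/2$, and let round $t+1$ pull arm $i$. Then $B_{t+1}-B_t=X+O(\eta+1/t)$, where for $j\in S$
$$X_j=\mathbb 1\{j=i\}-q_j-\xi_i\big(\mathbb 1\{j=i\}-\pi_j\mathbb 1\{j\in g(i)\}\big).$$

For $w\in\mathbb R_+^S$, put $\bar w_g=\sum_{j\in g}\pi_jw_j$. When $i\in g^*$ is pulled, $\log\mathbb Ee^{-\langle w,X\rangle}=\langle q,w\rangle$. When $i\in S$ is pulled, it equals
$$H_i(w)=\langle q,w\rangle-w_i+\psi_i(w_i-\bar w_{g(i)}).$$
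The directions in which no pull reduces this exponential risk form the set
$$W=\{w\in\mathbb R_+^S\setminus\{0\}:H_i(w)\ge0\text{ for all }i\in S\}.$$
Our constant is
$$\boxed{\,C^*=\min\{\langle\Delta,b\rangle:\ b\in\mathbb R_+^S,\ \langle w,b\rangle\ge1\text{ for all }w\in W\}.\,}\tag{3}$$

**Lemma 2.** For all small $w\ge0$ we have $\min_iH_i(w)\le-c\|w\|$. The minimum in (3) is attained, and $C^*>0$ exactly when $W\neq\emptyset$. The set $W^\circ=\{w\in W:\min_iH_i(w)>0\}$ is dense in $W$.

Both lemmas are proved in Appendix A.1.

## 4 RF-Reserve: Proposed Algorithm

The algorithm knows only $f$, the groups and the quotas. It uses the slowly varying parameters
$$\tau_t=\sqrt{\log\max(t,3)},\qquad\epsilon_t=\tau_t^{-1/10},\qquad h_t=\tau_t^2+3\tau_t^{3/2}.$$
The *leader* is the group with the largest $\hat R_g$, and $\hat S$ is the set of arms outside it.

### Reserve Planning Strategy

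At time $u=2^r$, the algorithm computes a *plan* $b^{(r)}$. The plan minimizes $\langle\hat\Delta,b\rangle$ over $b\in[\epsilon_u,1/\epsilon_u]^{\hat S}$ subject to
$$\min_{i\in\hat S}\hat H_i(w)\le-2\epsilon_u\|w\|\quad\text{whenever }w\ge0,\ \langle w,b\rangle\le1.\tag{4}$$
The feasible set is compact. Coordinates outside $\hat S$ are set to $1$, as are all coordinates if the set is empty. For $2^r\le t\le2^{r+1}$, the vector $b_t$ moves linearly from $b^{(r-1)}$ to $b^{(r)}$. We start from $b_0=b^{(-1)}=\mathbf 1$.

### Arm Selection Strategy

For $i\in\hat S$, let $x_{i,t}=B_{i,t}/b_{i,t}$. Call $i$ *full* if $x_{i,t}>h_t$. Define an alarm level and weights by
$$U_t=\tau_t^2+\tau_t+\tau_t\log\sum_{i\in\hat S}e^{-x_{i,t}/\tau_t},\qquad\lambda_{i,t}=\frac{e^{-x_{i,t}/\tau_t}}{\sum_{j\in\hat S}e^{-x_{j,t}/\tau_t}},\qquad w_{i,t}=\frac{\lambda_{i,t}}{b_{i,t}}.$$
Note that $\langle w_t,b_t\rangle=1$.

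**Algorithm 1 (RF-Reserve).** In round $t+1$, apply the first rule that is applicable.

- **R1 (group quota).** Call $g$ *due* if $N_{g,t}<\beta_g(t+1)$. Among the due groups, select one with the earliest deadline $(N_{g,t}+1)/\beta_g$. Pull its arm with the smallest reserve.
- **R2 (exploration).** If some $N_{i,t}<t^{0.9}$, pull a least-pulled arm.
- **R3 (alarm).** If $U_t>0$, pull an arm $i\in\hat S$ that minimizes $\hat H_i(w_t)$.
- **R4 (lottery).** Pull each $i\in\hat S$ with probability $(1-\sigma\epsilon_t)\hat q_{i,t}$ if it is full, and $(1+\sigma\epsilon_t)\hat q_{i,t}$ otherwise. With the remaining probability, draw an arm of the leader according to $\hat\pi_t$.

Rule R4 is well defined because $(1+\sigma)(1-\sigma)<1$.

## 5 Theoretical Results

We establish, in order, the fairness of RF-Reserve, the lower bound, the matching upper bound, and the characterization of costless merit functions.

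### 5.1 Fairness Guarantees of RF-Reserve

The following estimates are proved in Appendix A.3.

**Lemma 3.** For all large $T$, with $\tau=\tau_T$, RF-Reserve satisfies the following.

- (a) The probability of a violation in $[T/2,T]$ is at most $e^{-\tau/4}$.
- (b) For each $t\in[T/2,T]$, round $t+1$ uses R4 with probability at least $1-e^{-\tau/4}$.
- (c) $\sum_{j\in S}\Delta_j\,\mathbb E(B_{j,T})_+\le(C^*+o(1))\log T$.
- (d) With probability at least $1-T^{-2}$, every $N_{i,T}\ge cT$, the leader is $g^*$, and only R4 can select $g^*$ in round $T+1$.

**Theorem 4.** RF-Reserve is record-fair and satisfies Bi-Level Fairness.

*Proof.* Rule R1 ensures GEF on every path (Appendix A.2). Along $T=2^r$, the numbers $e^{-\tau_T/8}$ are summable. Lemma 3(a) and the Borel–Cantelli lemma therefore give Record Fairness. In particular, every arm is pulled infinitely often, so $\hat\pi_t\to\pi$.

By Lemma 3(b) and Markov's inequality, the probability that more than $Te^{-\tau_T/8}$ of the rounds in $(T/2,T]$ do not use R4 is at most $e^{-\tau_T/8}$. Hence such rounds almost surely have density zero. In the other rounds, $\pi_g^t$ is within $O(\epsilon_t)$ of the empirical shares. Since $N_{g,T}>\beta_gT-1$, we obtain $\mathrm{FR}_{g,T}/N_{g,T}\to0$. ∎

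### 5.2 Regret Lower Bound

We first show that no policy can remove the risk in a direction of $W^\circ$.

**Lemma 5.** Fix $w\in W^\circ$. There are $a,c,\eta>0$ such that the following holds for every policy, every large $t$ and every integer $0\le L\le\eta t$. If $t$ is $\eta$-typical and is not a violation, then
$$\mathbb P(\text{a violation occurs in }(t,t+L]\mid\mathcal F_t)\ge c\big(e^{-\langle w,B_t\rangle}-e^{\|w\|-aL}\big).$$

*Proof.* Let $2a=\min\{\langle q,w\rangle,\min_iH_i(w)\}>0$. In $L$ rounds, empirical means and pull fractions move by $O(\eta)$. So every time in $[t,t+L]$ is $O(\eta)$-typical, whatever happens. By Lemma 1, for small $\eta$ and large $t$,
$$M_u=\exp\big(-\langle w,B_u\rangle-a(u-t)\big)$$
is a submartingale on this interval.

Stop it at the first violation. Before that time, $\langle w,B_u\rangle\ge-\|w\|$. The increments of $B$ are bounded, so at the violation $M$ is at most a constant $1/c$. If no violation occurs, then $M_{t+L}\le e^{\|w\|-aL}$. Optional stopping gives the claim. ∎

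**Theorem 6.** Consider any policy, possibly one that knows the reward distributions.

1. If it is record-fair, then for every $\varepsilon>0$ the fraction of rounds $t\le T$ with $\mathcal G_t<(C^*-\varepsilon)\log T$ tends to zero in probability. In particular, $\limsup_T\mathbb E\mathcal G_T/\log T\ge C^*$.
2. If it is surely record-fair and $C^*>0$, then $\liminf_T\mathcal G_T/T\ge c>0$ almost surely.

*Proof.* In both cases every arm is pulled infinitely often, so $\hat\mu_t\to\mu$ almost surely.

(1) We may assume $\varepsilon<C^*$. The compact set $Q=\{b\ge0:\langle\Delta,b\rangle\le C^*-\varepsilon/2\}$ contains no feasible point of (3). By Lemma 2 and compactness, there are a finite set $F\subset W^\circ$ and $\kappa\in(0,1)$ such that
$$\min_{w\in F}\langle w,b\rangle\le1-\kappa\quad\text{for all }b\in Q.$$

Fix $\delta>0$ and a small constant $\eta'>0$. Call $t\in[\delta T,T]$ *exposed* if it is not a violation, $\|\hat\mu_t-\mu\|\le\eta'$, and $\mathcal G_t<(C^*-\varepsilon)\log T$.

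For large $T$, (2) shows that $(B_t+\mathbf1)/\log T\in Q$ at an exposed time. Thus $B_t=O(\log T)$, which makes $t$ typical enough to apply Lemma 5 to every $w\in F$. Moreover, some $w\in F$ has $\langle w,B_t\rangle\le(1-\kappa)\log T$. With $L=\lceil\log^2T\rceil$, a violation follows within $L$ rounds with conditional probability at least $cT^{\kappa-1}$.

Let $t_1$ be the first exposed time, and let $t_{r+1}$ be the first exposed time after $t_r+L$. These are stopping times. If at least $\delta T$ times are exposed, then at least $J=\lfloor\delta T/(L+1)\rfloor$ of the $t_r$ exist. The probability that this happens with no violation after $\delta T$ is at most $(1-cT^{\kappa-1})^J$, which tends to zero.

With probability tending to one, there is no violation and $\|\hat\mu_t-\mu\|\le\eta'$ for all $t\ge\delta T$. So, with probability tending to one, at most $2\delta T$ rounds have $\mathcal G_t<(C^*-\varepsilon)\log T$. As $\delta$ is arbitrary, the first claim follows. The second follows by averaging over $t$, since $\mathcal G_t\ge0$.

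(2) Fix $w\in W^\circ$ and take $L=\lfloor\eta t\rfloor$ in Lemma 5. For large $t$, the left side there is zero. Hence, almost surely, a large $\eta$-typical time has $\langle w,B_t\rangle\ge aL-\|w\|$. A large time that is not $\eta$-typical has $|B_{i,t}|\ge\eta t/2$ for some $i\in S$, because $\hat\mu_t\to\mu$. All reserves exceed $-1$, so in both cases (2) gives $\mathcal G_t\ge ct$. ∎

### 5.3 Regret of RF-Reserve

**Theorem 7.** RF-Reserve satisfies $\mathbb E\mathcal G_T\le(C^*+o(1))\log T$ and $\mathfrak R_T=O(\sqrt T)$. Consequently,
$$\min_{\text{record-fair policies}}\ \limsup_{T\to\infty}\frac{\mathbb E\mathcal G_T}{\log T}=C^*.$$

*Proof.* The first bound follows from (2) and Lemma 3(c). Together with Theorem 6, it gives the last claim.

It remains to bound the second term of (1). Lemma 3(d) and Doob's maximal inequality for the centered reward sums give $\mathbb E\|\hat\pi_t-\pi\|=O(t^{-1/2})$.

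Let $i\in g\ne g^*$. Then
$$N_{i,T}-\pi_iN_{g,T}=B_{i,T}-\pi_i\sum_{j\in g}B_{j,T}+\beta_gT(\hat\pi_{i,T}-\pi_i).$$
GEF gives $\sum_{j\in g}B_{j,T}>-1$, so Lemma 3(c) implies $\mathbb E|B_{j,T}|=O(\log T)$. The expression above therefore has expectation $O(\sqrt T)$.

Now let $i\in g^*$. By Lemma 3(d), round $t+1$ changes $\mathbb E[N_i-\pi_iN_{g^*}]$ by $O(\mathbb E\|\hat\pi_t-\pi\|+t^{-2})$. These changes sum to $O(\sqrt T)$. ∎

The fairness regret of RF-Reserve is $o(T)$, whereas that of BF-UCB is of order $\sqrt T$ up to logarithms. A loss of this kind is unavoidable. Appendix A.4 shows that Record Fairness with logarithmic group regret forces fairness regret $\Omega(T/\log T)$, whenever some suboptimal group has at least two arms.

### 5.4 Merit Functions with Bounded Cost

**Theorem 8.** The following properties of $f$ are equivalent.

- (a) For groups of every size, $R_g$ is nondecreasing in each $\mu_i$.
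- (b) $f'(x)(y-x)\le f(x)$ for all $x,y\in[0,1]$.
- (c) Some policy is surely record-fair and has $\sup_T\mathbb E\mathcal G_T<\infty$ on every instance.
- (d) $C^*=0$ on every instance.

*Proof.* The derivative $\partial R_g/\partial\mu_i$ has the sign of $f(\mu_i)-f'(\mu_i)(R_g-\mu_i)$, so (b) implies (a). For the converse, set $\mu_i=x$, give all other arms of the group mean $y$, and let the group grow. Theorem 6 shows that (c) implies (d).

Suppose (b) fails. Then it fails for some $x\in(0,1)$ and $y\in\{0,1\}$. Take a group of $k$ Bernoulli$(x)$ arms and one better group. For large $k$, we have $(1-1/k)\max\xi_i>1$. Then $H_i(\theta e_i)>0$ for large $\theta$, while $H_j(\theta e_i)\ge q_i\theta$ for $j\ne i$. Hence $W\ne\emptyset$ and (d) fails.

Finally, assume (b). Inside the selected group, always pull an arm with the smallest *clock* $v_i=N_i/f(\hat\mu_i)$. A reward $y$ changes that clock by
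$$\int_0^1\frac{f(z_s)-f'(z_s)(y-z_s)}{f(z_s)^2}\,ds,\qquad z_s=\frac{N_i\hat\mu_i+sy}{N_i+s}.$$
By (b), this lies in $[0,\kappa]$ for a constant $\kappa=\kappa(f)$. By induction, the clocks of a group never differ by more than $\kappa$. Therefore
$$|N_i-N_g\hat\pi_i|=f(\hat\mu_i)\Big|\sum_{j\in g}\hat\pi_j(v_i-v_j)\Big|\le\gamma_2\kappa .$$

For the first $t_0$ rounds, select groups as in R1 with the quotas $\beta_g/(1-\sigma)$. Then restart that rule with quotas $\beta_g$ and fresh group counts, and select the leader whenever no group is due. By Appendix A.2, $N_{g,t}-\beta_gt\ge\sigma\beta_gt_0-2$ for $t\ge t_0$. For a large enough $t_0$, depending only on $f$, $n$ and $\beta$, GEF thus holds throughout and all reserves are nonnegative from $t_0$ on.

Every arm now has $\Omega(t)$ pulls. By Hoeffding's inequality, the leader differs from $g^*$ in a number of rounds with finite expectation. Outside those rounds, a group $g\ne g^*$ is selected at most $t_0+\beta_gT+1$ times. This proves (c). ∎

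## 6 Worked Examples

For $i\in S$ and $z\in(0,1)$, let $\theta_i(z)$ be the positive root of the Lundberg equation
$$\psi_i\big((1-\pi_i)\theta\big)=(1-z\pi_i)\,\theta ,$$
with $\theta_i(z)=\infty$ if there is none. By convexity, the root exists exactly when $(1-\pi_i)\operatorname{ess\,sup}\xi_i>1-z\pi_i$.

**Proposition 9.** With $\bar\beta=\sum_{g\ne g^*}\beta_g$,
$$\sum_{i\in S}\frac{\Delta_i}{\theta_i(\beta_{g(i)})}\le C^*\le\sum_{i\in S}\frac{\Delta_i}{\theta_i(\bar\beta)}.$$
For two groups, the bounds coincide.

*Proof.* When $\theta_i(\beta_{g(i)})$ is finite, the vector $\theta_i(\beta_{g(i)})e_i$ lies in $W$. This gives the lower bound.

For the upper bound, let $w\in W$. Choose $g\ne g^*$ to maximize $\bar w_g$, and $i\in g$ to maximize $w_i$. Put $\chi(u)=\bar\beta u-w_i+\psi_i(w_i-u)$. Then $\chi(\bar w_g)\ge H_i(w)\ge0$. The function $\chi$ is convex, $\chi(w_i)<0$, and $\bar w_g\in[\pi_iw_i,w_i]$. Hence $\chi(\pi_iw_i)\ge0$, which means $w_i\ge\theta_i(\bar\beta)$. So the vector with entries $1/\theta_j(\bar\beta)$ is feasible in (3). ∎

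The price is proportional to the gaps, unlike the usual cost of exploration. In the examples below, rewards are Bernoulli and $f(\mu)=\mu$ near the true means. Thus $\max\xi_i=(1-\mu_i)/\mu_i$.

**The threshold one half.** If all means in $S$ are at least $1/2$, then $C^*=0$. The same threshold appears in Appendix B of [1], where it simplifies the optimistic maximization. Theorem 8 explains the coincidence: monotonicity of $R_g$ and the absence of ruin are governed by the same inequality.

**A large group with rare successes.** Take two groups, and let the suboptimal one have $k$ arms of mean $1/4$. As $k\to\infty$, the Lundberg equation becomes $\frac14e^{3\theta}+\frac34e^{-\theta}=e^\theta$, with root $\theta=\frac12\log3$. Each arm needs a reserve of about $2\log_3T$ pulls.

**Groups interact.** Let every quota be $0.3$. Suppose there is one suboptimal group, with two arms of mean $0.4$. Then $C^*=0$, because $\frac12\cdot1.5<1-0.15$. Now add a second copy of this group, and let $w=\theta(e_i+e_j)$ with one arm from each copy. Then $H_i(w)=H_j(w)\ge0.05\,\theta+\log0.4$, so $w\in W$ for large $\theta$. By Theorem 6, Record Fairness now costs logarithmic regret, and its sure version costs linear regret.

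## 7 Conclusion

The individual level of Bi-Level Fairness can be made checkable round by round, at an optimal group regret of $C^*\log T$. This cost comes from the risk of reward streaks and remains when the distributions are known. Our bounds are asymptotic for each instance, and we do not claim that (4) can be solved efficiently. Finite-time bounds and an efficient planner remain open.

## A Missing Proofs

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We have
$$B_{j,t+1}-B_{j,t}=\mathbb 1\{j=i\}-\hat q_{j,t+1}-t(\hat q_{j,t+1}-\hat q_{j,t}).$$
The last term vanishes unless $j\in g(i)$. In that case,
$$t(\hat\mu_{i,t+1}-\hat\mu_{i,t})=\frac{t\,(Y_i-\hat\mu_{i,t})}{N_{i,t}+1}=\frac{Y_i-\mu_i}{q_i}+O(\eta+1/t),\qquad\frac{\partial q_j}{\partial\mu_i}=q_i\frac{f'(\mu_i)}{f(\mu_i)}\big(\mathbb 1\{j=i\}-\pi_j\big).$$
This derivative is Lipschitz in $\mu$, so the mean value theorem gives the result. ∎

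*Proof of Lemma 2.* If $i$ maximizes $w_i$, then $H_i(w)\le-\sigma w_i+Cw_i^2$. This proves the first claim and shows that $W$ is bounded away from zero. Hence a large multiple of $\mathbf1$ is feasible in (3). The minimum is attained because all $\Delta_i>0$. It is zero exactly when $b=0$ is feasible, that is, when $W=\emptyset$.

For density, let $w\in W$ and $s>1$. The map $u\mapsto H_i(uw)$ is convex, vanishes at $0$, and is nonnegative at $1$. So $H_i(sw)\ge0$. Let $Z$ be the set of arms for which equality holds. For $i\in Z$, the map vanishes on $[0,s]$, and its derivative at $0$ gives $w_i=\langle q,w\rangle>0$.

Put $w'=sw-\delta\mathbf1_Z$, which is nonnegative for small $\delta>0$. For $i\in Z$ we have $H_i(w')\ge\langle q,w'\rangle-w_i'\ge\sigma\delta$. For $i\notin Z$, continuity gives $H_i(w')>0$. Now let $\delta\to0$ and $s\to1$. ∎

### A.2 The Group Quota Rule

We show that the group selection in R1 ensures GEF whenever $\sum_g\beta_g\le1$, whatever is done when no group is due.

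Suppose $N_{g,t}+1\le\beta_gt$. Let $s\le t$ be the last round in which no due group had deadline at most $t$, with $s=0$ if there is none. Let $J$ consist of $g$ and the groups selected in $(s,t]$.

Every $g'\in J$ has $N_{g',t}\le\beta_{g'}t$. Deadlines never decrease, so if $s\ge1$, the deadline of $g'$ in round $s$ was at most $t$. It was therefore not due, and $N_{g',s}\ge\beta_{g'}s$. This inequality also holds for $s=0$. Summing over $J$ gives
$$t-s\le(t-s)\sum_{g'\in J}\beta_{g'}-1,$$
a contradiction. ∎

### A.3 Proof of Lemma 3

We use the following form of Hajek's argument [12].

**Lemma 10.** Let $Z$ be adapted, let $s\le\zeta$ be stopping times, and let $\theta,a,M>0$. Suppose that for $s\le t<\zeta$ we have $Z_{t+1}-Z_t\le M$, and that $\mathbb E[e^{\theta(Z_{t+1}-Z_t)}\mid\mathcal F_t]\le e^{-a}$ whenever also $Z_t>0$. Then on $\{s\le t\}$,
$$\mathbb E\big[e^{\theta Z_t}\mathbb 1\{t\le\zeta\}\mid\mathcal F_s\big]\le e^{\theta Z_s-a(t-s)}+\frac{e^{\theta M}}{1-e^{-a}}.$$

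*Proof.* Call the left side $y_t$. Splitting on the sign of $Z_t$ gives $y_{t+1}\le e^{-a}y_t+e^{\theta M}$. ∎

We also use that $\mathbb Ee^{\theta V}\le\exp(\theta\mathbb EV+\theta^2M^2)$ when $|V|\le M\le1/\theta$.

Fix a large $T$. Write $\tau=\tau_T$, $\epsilon=\epsilon_T$ and $K=\lceil T/\log T\rceil$. Then $1/\tau=\epsilon^{10}$ and $K/T=O(\epsilon^{20})$.

**Step 1: The plans are accurate.** Rule R1 is used at most $(1-\sigma)t+m$ times in the first $t$ rounds. So it is not used in at least $\sigma t/2-m$ rounds of $(\sigma t/2,t]$. If some $N_{i,t}<(\sigma t/2-1)^{0.9}$, all these rounds use R2. But R2 is used at most $n(t^{0.9}+1)$ times. Hence $N_{i,t}\ge ct^{0.9}$ for all $i$ and all large $t$, on every path.

Call $t\in[K,T]$ *accurate* if, at all times in $[K/4,t]$, every arm's empirical distribution function is uniformly within $T^{-1/3}$ of the true one. The DKW inequality [15] bounds the probability of a uniform error above $\rho$ from $k$ samples by $2e^{-2k\rho^2}$. By a union bound over sample sizes, $T$ is accurate with probability at least $1-T^{-3}$.

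Let $t$ be accurate. Then $\hat S=S$ and $\|\hat q-q\|=O(T^{-1/3})$ throughout $[K/4,t]$. Integration by parts shows that the gradients of $\hat H_i$ and $H_i$ differ by $O(T^{-1/3}e^{C/\epsilon})$ on $\{\|w\|\le1/\epsilon\}$. Both functions vanish at $0$, and $e^{C/\epsilon}=T^{o(1)}$. So on this set,
$$|\hat H_i(w)-H_i(w)|\le T^{-1/4}\|w\|.\tag{5}$$

Let $b^*$ solve (3), and let $b'=b^*+\delta\mathbf1$ for a fixed $\delta>0$. The set $\{w\ge0:\langle w,b'\rangle\le1\}$ is compact and misses $W$. By Lemma 2, $\min_iH_i(w)\le-c(\delta)\|w\|$ on it. By (5), $b'$ is feasible in (4) for large $T$, at both planning times that define $b_t$. Since $\delta$ is arbitrary,
$$\langle\Delta,b_t\rangle\le C^*+o(1),\tag{6}$$
where the $o(1)$ is deterministic.

The entries of $b_t$ lie in $[\epsilon,1/\epsilon]$, so $\epsilon\le\|w_t\|\le1/\epsilon$. Since $\langle w_t,b_t\rangle=1$, one of the two plans that define $b_t$ has inner product at most $1$ with $w_t$. By (4) and (5), the arm $i$ chosen by R3 therefore satisfies
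$$H_i(w_t)\le-\epsilon\|w_t\|\le-\epsilon^2.\tag{7}$$

As $\psi_i\ge0$, (7) gives $w_{i,t}\ge\langle q,w_t\rangle\ge c\epsilon$. Thus $\lambda_{i,t}\ge c\epsilon^2$ and $x_{i,t}\le\min_jx_{j,t}+O(\tau\log\tau)$. When $U_t>0$, we also have $\min_jx_{j,t}\le\tau_t^2+O(\tau)$. So R3 never pulls a full arm. Neither does R1, because the arm it pulls has reserve below $1$.

**Step 2: The counts are nearly correct.** By Azuma's inequality, with probability at least $1-T^{-3}$, every count $N_{i,t}$ with $t\le T$ is within $T^{2/3}$ of the sum of its conditional pull probabilities. Assume this event, and that $T$ is accurate.

Let $j\in S$. At time $K$, we have $N_{j,t}-q_jt\le K$. Whenever this difference exceeds $K$, arm $j$ is full and is not eligible under R2. By Step 1, its conditional pull probability is then at most $(1-\sigma\epsilon)\hat q_j\le q_j$. Hence $N_{j,t}-q_jt\le2K$ on $[K,T]$. Combining this with GEF for the group of $j$ gives
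$$|N_{j,t}-q_jt|\le2nK\qquad(j\in S).\tag{8}$$

It follows that $N_{g^*,t}\ge(\beta_{g^*}+\sigma)t-O(K)$. So $g^*$ is never due after time $O(K)$. Apart from $O(K)$ rounds, which include all uses of R2, an arm of $g^*$ can only be drawn from $\hat\pi$ by R4. Therefore $N_{i,t}=\pi_iN_{g^*,t}+O(K)$ for $i\in g^*$. For $t\ge T/8$, this gives
$$B_{i,t}\ge\sigma\pi_iT/16\qquad(i\in g^*).\tag{9}$$

Call $t\in[T/8,T]$ *regular* if it is accurate and satisfies (8) and (9). This event is $\mathcal F_t$-measurable. All times in $[T/8,T]$ are regular with probability at least $1-T^{-2}$. At a regular time, R2 does not apply and only R4 can select $g^*$. This proves (d).

A regular time is $O(\epsilon^{20})$-typical and has $\|B_t\|=O(K)$. Also, $b_t$ changes by $O(1/(\epsilon T))$ in one round. Lemma 1 then gives
$$x_{j,t+1}-x_{j,t}=X_j/b_{j,t}+O(\epsilon^{17}).$$
The function $\tau\log\sum_je^{-x_j/\tau}$ has gradient $-\lambda$ and Hessian $O(1/\tau)$ in $x$. Its derivative in $\tau$ lies in $[0,\log n]$. Consequently, at a regular time,
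$$U_{t+1}-U_t=-\langle w_t,X\rangle+O(\epsilon^8),\qquad|U_{t+1}-U_t|\le C/\epsilon.\tag{10}$$

**Step 3: Violations are rare.** Let $s$ be the first time after $T/8$ with $U_s\le0$. If all times are regular, then (8) implies that $g^*$ is selected in some round well inside $(T/8,T/4)$. That round uses R4. So $s\le T/4$ with probability at least $1-T^{-2}$.

On $\{s\le T/4\}$, let $\zeta$ be the first time in $[s,T]$ that is irregular or has $U_t>\log T+\tau/2$. Set $\zeta=T+1$ if there is none. For $s\le t<\zeta$ and $j\in S$,
$$x_{j,t}\ge\tau_t^2+\tau_t-U_t\ge\tau/2-4,$$
so $B_{j,t}\ge1$. At such times there is no violation and no group is due. Only R3 and R4 are used.

If $U_t>0$, then (7) and (10) give $\mathbb E[e^{U_{t+1}-U_t}\mid\mathcal F_t]\le e^{-\epsilon^2/2}$. Apply Lemma 10 to $U$ with $\theta=1$. It yields
$$\mathbb E\big[e^{U_t}\mathbb 1\{t\le\zeta\}\mid\mathcal F_s\big]\le1+C\epsilon^{-2}e^{C/\epsilon}=e^{o(\tau)}.$$
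By Markov's inequality and a union bound over $t\le T$,
$$\mathbb P(s>T/4\text{ or }\zeta\le T)\le2T^{-2}+e^{-\tau/2+o(\tau)}\le e^{-\tau/3}.\tag{11}$$
This proves (a).

**Step 4: Alarms are rare.** Let $Z_t=U_t+\tau^{3/2}$, and suppose that $s\le t<\zeta$ and $Z_t>0$. If R3 is used, Jensen's inequality shows that $U$ has conditional drift at most $-\epsilon^2/2$.

If R4 is used, note that $Z_t>0$ implies $\min_jx_{j,t}\le\tau_t^2+2\tau_t^{3/2}$. So every full arm has $\lambda_{j,t}\le e^{-\sqrt{\tau_t}}$. Since $\mathbb E[X_j\mid\mathcal F_t]$ is the pull probability of $j$ minus $q_j$,
$$\mathbb E[\langle w_t,X\rangle\mid\mathcal F_t]\ge\sigma\epsilon\langle q,w_t\rangle-o(\epsilon^2)\ge c\epsilon^2.$$

In both cases, $Z$ has drift at most $-c\epsilon^2$ and increments $O(1/\epsilon)$. Apply Lemma 10 with $\theta=\epsilon^5$ and $a=c\epsilon^7$. Since $\theta\tau^{3/2}=\tau$, for $t\ge T/2$ we get
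$$\mathbb P(U_t>0,\ s\le T/4,\ t\le\zeta)\le C\epsilon^{-7}e^{-\tau}.$$
Together with (11), this proves (b).

**Step 5: Reserves do not overshoot.** Fix $j\in S$ and let $Z_t=B_{j,t}-b_{j,t}h_t$. At a regular time with $Z_t>0$, arm $j$ is full. It is then pulled with probability at most $(1-\sigma\epsilon)\hat q_j$. By Lemma 1, $Z$ has drift at most $-c\epsilon$. Its increments are bounded at all regular times.

Apply Lemma 10 from time $\lceil T/8\rceil$ until the first irregular time, with $\theta=\epsilon^2$ and $a=c\epsilon^3$. The starting value is $O(K)$, so the first term of the bound tends to zero. Hence
$$\mathbb E\big[e^{\theta Z_T};\ \text{all times regular}\big]\le C\epsilon^{-3}.$$
Since $z_+\le e^{\theta z}/\theta$, the expectation of $(Z_T)_+$ on this event is $O(\epsilon^{-5})=o(\log T)$. On its complement, which has probability at most $T^{-2}$, we use $B_{j,T}\le T$. Now (6) and $h_T=(1+o(1))\log T$ prove (c). ∎

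### A.4 The Lottery Must Converge Slowly

**Proposition 11.** Suppose a group $g\ne g^*$ has at least two arms. Every record-fair policy with $\mathbb E\mathcal G_t=O(\log t)$ has $\mathbb E\,\mathrm{FR}_{g,T}=\Omega(T/\log T)$.

*Proof.* Fix $i\in g$ and put $D_t=B_{i,t}-\pi_i\sum_{j\in g}B_{j,t}$. Consider a block $(t,t+L]\subset[T/2,T]$ with $L=\lceil A\log^2T\rceil$, where $A$ is a large constant.

For large $T$, the following hold together with probability at least $0.9$, uniformly over blocks:

- Neither endpoint is a violation, by Record Fairness.
- $\mathcal G\le C\log T$ at both endpoints, by Markov's inequality.
- $\|\hat\mu_t-\mu\|\le T^{-1/3}$, by Record Fairness and the law of the iterated logarithm.

On this event, $|D_{t+L}-D_t|=O(\log T)$, and $g$ receives $\beta_gL+O(\log T)$ pulls in the block. The implied constants do not depend on $A$. By Lemma 1, $D_{t+L}-D_t$ equals, up to $o(1)$, the sum of
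$$(1-\xi_I)\big(\mathbb 1\{I=i\}-\pi_i\big)$$
over the pulls $I$ of $g$ in the block.

Couple each such pull maximally with a fresh draw from $(\pi_j)_{j\in g}$, using the same reward when they agree. Continue this ideal sequence independently after the block. Its summands are i.i.d., bounded and centered, with variance at least $\pi_i(1-\pi_i)>0$. By the central limit theorem, the sum of the first $\lfloor\beta_gL\rfloor$ of them exceeds $c\sqrt A\log T$ in absolute value with probability at least $1/2$.

For large $A$, the coupling must therefore fail at least $\log T$ times with probability at least $0.4$. The expected number of failures is half the expected fairness regret of the block. Summing over $\Omega(T/\log^2T)$ disjoint blocks completes the proof. ∎
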